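\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{\it Remark\/}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\begin{center}
{\LARGE Optimal Large Deviations Rates in Functional Regression under a Variance Bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}\\
We study H\"older regression on a functional covariate when all that is known about the centered errors is a bound $\sigma^2$ on their conditional variance. Suppose that the ball $B(x,h)$ has probability $(\ell(x)+o(1))\phi(h)$, with $h\to0$, $\phi(h)\to0$ and $n\phi(h)\to\infty$. No estimator built from the responses in this ball has, at speed $n\phi(h)$, a worst-case rate function above $\ell(x)(1-\sigma/\sqrt{\sigma^2+\lambda^2})$. A single estimator attains this bound at all error levels $\lambda$. For unrestricted estimators and known smoothness constants, we find the exact minimax Bahadur exponent at each level. One estimator achieves, at all levels, the minimax exponent of the class with twice the H\"older constant. This is optimal as $\lambda\to0$ among estimators whose exponent is positive at every level.}
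\vspace{4mm}\hrule

\section{Introduction}
We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$. The covariate $X$ lies in a separable normed space $(\mathcal X,\|\cdot\|)$, and the real response satisfies
\[
Y=r(X)+\varepsilon,\qquad \E(\varepsilon|X)=0,\qquad \E(\varepsilon^2|X)<\infty .
\]
The usual estimator of $r(x)$ is the Nadaraya-Watson average
\begin{equation}\label{NW}
\widehat r_n(x)=\frac{\sum_{i=1}^nY_iK(\|X_i-x\|/h)}{\sum_{i=1}^nK(\|X_i-x\|/h)},
\end{equation}
with a kernel $K$ supported by $[0,1]$ and a bandwidth $h=h_n$; see \cite{FV}.

Its large deviations were studied by \cite{Louani} for a real covariate. For functional data, \cite{Cherfi} stated pointwise and uniform theorems with two unusual features: the errors need only a second moment, and the rate function does not involve their law. That paper also proposed to find the minimax Bahadur risk of the problem, as \cite{Kor} had done for Gaussian regression on an interval. Later, \cite{LOM} proved a large deviations principle for (\ref{NW}) under exponential moments, with a rate that does depend on the error law. For minimax rates of convergence under heavy tails, see \cite{LN}.

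The estimator (\ref{NW}) does not in fact have the rate announced by Cherfi (Remark \ref{remC}). One may still ask for the best distribution-free rate function that a variance bound allows, and whether one estimator can achieve all of it. We answer both questions for estimators that use the same window as (\ref{NW}). We then compute the minimax Bahadur risk over all estimators.

The closest earlier results concern the mean of $m$ real observations with variance at most $\sigma^2$. The estimator of \cite{Catoni} is tuned to one error level $\lambda$, and its guaranteed exponent per observation is $\lambda^2/(2\sigma^2+2\lambda^2)$. \cite{LV} obtain the optimal sub-Gaussian constant without knowing $\sigma$, for one prescribed error probability $\delta$ with $\log(1/\delta)=o(m)$. \cite{DLLO} construct estimators that work for many $\delta$ at once. They lose a constant factor under a variance bound, and reach the optimal constant under a kurtosis bound. Our main tool, Proposition \ref{prop}, gives the exact exponent $\frac12\log(1+\lambda^2/\sigma^2)$ at all levels at once, under the variance bound alone.

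Several ingredients are borrowed. \cite{Ni20,Ni21} showed that two-point laws minimize the Hellinger distance and related divergences for given means and variances, which suggests the value of the exponent at a single level. Inverting robust tests goes back to \cite{Huber}; see also \cite{DL} and \cite{JN}. Bounding the exponential of a score by a quadratic is Catoni's idea, and we combine pairwise tests in the spirit of \cite{Birge}. The main new step is Lemma \ref{compat}, which shows that the exponents at different levels can be achieved together.

\section{Results}
The law of $X$ is fixed, and $F_x(h)=P(\|X-x\|\le h)$. Let $\sigma>0$, $L>0$ and $0<\beta\le1$. We use the following conditions.
\begin{enumerate}
\item[(C.1)] $\E(\varepsilon|X)=0$ and $\E(\varepsilon^2|X)\le\sigma^2$ almost surely.
\item[(C.2)] $|r(u)-r(v)|\le L\|u-v\|^\beta$ for all $u,v\in\mathcal X$.
\item[(C.3)] $F_x(h)=\ell(x)\phi(h)+o(\phi(h))$ as $h\to0$, where $\phi$ is positive and increasing and $\phi(0+)=0$. The bandwidth satisfies $h\to0$ and $n\phi(h)\to\infty$.
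\end{enumerate}
For an estimator $T=(T_n)$ of $r(x)$ and a level $\lambda>0$, put
\[
R_n(T,\lambda)=\sup P\big(|T_n-r(x)|>\lambda\big),
\]
the supremum being over all $r$ and all conditional error laws satisfying (C.1) and (C.2). We call $T$ \emph{local} if it depends on the responses only through those $Y_i$ with $\|X_i-x\|\le h$. Kernel averages, local polynomials and local M-estimators with this window are all local. Let
\[
\gamma(b)=1-(1+b^2)^{-1/2}.
\]

\begin{theorem}\label{th1}
Assume {\rm(C.1)--(C.3)}.
\begin{enumerate}
\item[{\rm(a)}] For every local estimator and every $\lambda>0$,
\[
\liminf_{n\to\infty}\frac1{n\phi(h)}\log R_n(T,\lambda)\ge-\ell(x)\gamma(\lambda/\sigma).
\]
This remains true if only constant $r$ and two-valued errors independent of $X$ are allowed.
\item[{\rm(b)}] There is a local estimator, tuned only by $h$ and $\sigma$, such that for all $\lambda>0$,
\[
\lim_{n\to\infty}\frac1{n\phi(h)}\log R_n(T,\lambda)=-\ell(x)\gamma(\lambda/\sigma).
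\]
\item[{\rm(c)}] For each $b>0$ there is a local estimator, tuned only by $h$ and $b$, such that for all $\sigma>0$ and all $\lambda>b\sigma$,
\[
\limsup_{n\to\infty}\frac1{n\phi(h)}\log R_n(T,\lambda)\le-\ell(x)\gamma(b).
\]
\end{enumerate}
\end{theorem}

By (c), $\sigma$ need not be known if only one relative level $\lambda/\sigma$ matters. For comparison, the uniform kernel with Gaussian errors has the rate $\ell(x)(1-e^{-\lambda^2/(2\sigma^2)})$ \citep[Remark 2.3]{LOM}. The two rates are equivalent as $\lambda\to0$.

\begin{remark}\label{remC}\rm
For $K(u)=1-u$ and $\phi(h)=h$, Theorem 2.1(a) of \cite{Cherfi} gives the one-sided limit
\[
\inf_{t>0}\Big\{-\ell(x)t\lambda\int_0^1ue^{-t\lambda(1-u)}\,{\rm d}u\Big\}=-\ell(x)
\]
for every error law. Applied to $Y$ and $-Y$, it would give the two-sided rate $\ell(x)$. When $\ell(x)>0$, our proof of (a) exhibits two fixed models with bounded errors such that no local estimator has this rate under both. The discrepancy arises because the errors are omitted from the moment generating function in the proof given there.
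\end{remark}

Part (b) rests on a finite-sample inequality.

\begin{proposition}\label{prop}
For every $m\ge1$ and $\sigma>0$ there is a measurable function $M_m:\mathbb R^m\to\mathbb R$ with the following property. If $Z_1,\dots,Z_m$ are independent, ${\rm Var}\,Z_i\le\sigma^2$ and $|\E Z_i-\mu|\le\omega$, then for every integer $j\ge1$,
\[
P\Big(|M_m(Z_1,\dots,Z_m)-\mu|>\omega+(1+j^{-1/4})\,\sigma\sqrt{e^{2j/m}-1}\Big)\le10j^2e^{-j}.
\]
\end{proposition}

In particular, if $\omega=0$, $\delta\to0$ and $\log(1/\delta)/m\to0$, the error is at most $(\sqrt2+o(1))\sigma\sqrt{\log(1/\delta)/m}$ with probability at least $1-\delta$, although $M_m$ does not depend on $\delta$.

We now allow all estimators. The speed becomes $n$, and no condition on the law of $X$ is needed. Define
\[
e_T(\lambda)=\liminf_{n\to\infty}-\frac1n\log R_n(T,\lambda),\qquad
\cE_x(\lambda,L)=-\log\E\,\frac{\sigma}{\sqrt{\sigma^2+(\lambda-L\|X-x\|^\beta)_+^2}}.
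\]
For $t\in\mathbb R$, $D=2\sinh s\ge0$ and $d>0$, let
\[
\rho_t(D)=\frac{\cosh((2t-1)s)}{\cosh s},\qquad
H_t(d)=-\log\E\,\rho_t\Big(\frac{(d-2L\|X-x\|^\beta)_+}{\sigma}\Big).
\]
Note that $H_t(2\lambda)\le H_{1/2}(2\lambda)=\cE_x(\lambda,L)$.

\begin{theorem}\label{th2}
Assume {\rm(C.1)} and {\rm(C.2)}.
\begin{enumerate}
\item[{\rm(a)}] For every $\lambda>0$ we have $\inf_TR_n(T,\lambda)\le2e^{-n\cE_x(\lambda,L)}$ for all $n$, and
\[
\lim_{n\to\infty}\frac1n\log\inf_TR_n(T,\lambda)=-\cE_x(\lambda,L).
\]
\item[{\rm(b)}] There is an estimator, tuned only by $\sigma$, $L$ and $\beta$, such that $e_T(\lambda)\ge\cE_x(\lambda,2L)$ for all $\lambda>0$.
\item[{\rm(c)}] If $e_T$ is positive on $(0,\infty)$, then $e_T(\lambda)\le(1+\lambda^2/\sigma^2)\,\cE_x(\lambda,2L)$ for all $\lambda>0$.
\item[{\rm(d)}] Let $I:(0,\infty)\to[0,\infty)$ be nondecreasing. An estimator with $e_T\ge I$, possibly depending on the law of $X$, exists if and only if, whenever $I(\lambda)I(\lambda')>0$, some $t\in(0,1)$ satisfies
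\[
(1-t)I(\lambda)+tI(\lambda')\le H_t(\lambda+\lambda').
\]
\end{enumerate}
\end{theorem}

The lower bounds in this theorem use errors whose law varies with $X$, as (C.1) permits.

\begin{remark}\rm
Let
\[
V=\E(\lambda-L\|X-x\|^\beta)_+^2=2\lambda^2\int_0^1(1-v)F_x\big((\lambda v/L)^{1/\beta}\big)\,{\rm d}v .
\]
The bounds $-\log y\ge1-y$ and $\gamma(b)\ge b^2/(2+2b^2)$ on one side, and Jensen's inequality on the other, give
\begin{equation}\label{sandwich}
\frac{V}{2(\sigma^2+\lambda^2)}\le\cE_x(\lambda,L)\le\frac V{2\sigma^2}.
\end{equation}
Suppose that the expansion in (C.3) holds with $\ell(x)>0$ and that $\phi(uh)/\phi(h)\to\zeta_0(u)$ on $(0,1]$, as in \cite{Cherfi}. If $\zeta_0(u)=u^\nu$, dominated convergence yields the functional analogue of Korostelev's constant:
\[
\cE_x(\lambda,L)\sim\frac{\beta^2\ell(x)}{\sigma^2(\nu+\beta)(\nu+2\beta)}\,\lambda^2\phi\big((\lambda/L)^{1/\beta}\big),\qquad\lambda\to0 .
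\]
For any $\zeta_0$, the formula for $V$ shows that $\cE_x(\lambda,2L)/\cE_x(\lambda,L)\to\zeta_0(2^{-1/\beta})$. By (b) and (c), this limit is exactly the best small-level efficiency of an estimator with a positive exponent at every level. It equals $2^{-\nu/\beta}$ in the case above. It is zero for Brownian motion in $L^2[0,1]$ at $x=0$, where $\log F_x(h)\sim-1/(8h^2)$.
\end{remark}

For the uniform results, let $\cC\subset\mathcal X$ be compact. Let $\tau(\xi)$ be the least number of balls of radius $\xi$, centered in $\cC$, that cover $\cC$. Define $R_n^\cC$ like $R_n$, with the error $\sup_{x\in\cC}|T_n(x)-r(x)|$ and outer probability. An estimator is now called local if it is local at each $x\in\cC$.
\begin{enumerate}
\item[(C.4)] The expansion in (C.3) is uniform on $\cC$, and there are $\xi_n\in(0,h)$ with $\phi(h-\xi_n)/\phi(h)\to1$ and $\log\tau(\xi_n)=o(n\phi(h))$.
\end{enumerate}
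If $\tau(\xi)=O(\xi^{-\alpha})$ and $\zeta_0(u)=u^\nu$, one can take $\xi_n=h^2$ as soon as $n\phi(h)/\log(1/h)\to\infty$.

\begin{theorem}\label{th3}
\begin{enumerate}
\item[{\rm(a)}] Under {\rm(C.1)--(C.4)}, parts {\rm(a)} and {\rm(b)} of Theorem \ref{th1} hold with $R_n^\cC$ and $\inf_\cC\ell$ in place of $R_n$ and $\ell(x)$.
\item[{\rm(b)}] Under {\rm(C.1)} and {\rm(C.2)} alone, the limit in part {\rm(a)} of Theorem \ref{th2} and its part {\rm(b)} hold with $R_n^\cC$ and $\inf_{x\in\cC}\cE_x$ in place of $R_n$ and $\cE_x$.
\end{enumerate}
In both cases the estimators also use a finite net of $\cC$.
\end{theorem}

\section{Proofs}
Except in the proof of Theorem \ref{th1}(c), we divide $Y$, $L$ and $\lambda$ by $\sigma$, and so take $\sigma=1$. Write
\[
J(b)=\tfrac12\log(1+b^2),\qquad G_t(D)=-\log\rho_t(D).
\]
The estimators below may take the values $\pm\infty$. Replacing an infinite final value by $0$ does not increase $R_n$.

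\subsection{Preliminary lemmas}
\begin{lemma}\label{score}
For $D>0$ and $0<t<1$ there is a continuous nondecreasing function $\psi=\psi_{D,t}$ such that, whenever ${\rm Var}\,Z\le1$,
\begin{align*}
\E Z\le-D/2&\ \Longrightarrow\ \E e^{t\psi(Z)}\le\rho_t(D),\\
\E Z\ge D/2&\ \Longrightarrow\ \E e^{-(1-t)\psi(Z)}\le\rho_t(D).
\end{align*}
\end{lemma}
\noindent{\it Proof.} Write $D=2\sinh s$, $A=2st$, $B=2s(1-t)$, and
\[
k_A=\frac{2s\sinh A}{A\sinh2s},\qquad k_B=\frac{2s\sinh B}{B\sinh 2s}.
\]
Both $k_A$ and $k_B$ lie in $(0,1)$, since $\sinh(v)/v$ increases. Consider
\begin{align*}
q(z)&=\tfrac12\big[(1+z^2)\cosh A+2z\sinh A+k_B(1-z^2)\big],\\
\bar q(z)&=\tfrac12\big[(1+z^2)\cosh B-2z\sinh B+k_A(1-z^2)\big].
\end{align*}
These quadratics have positive leading coefficients and discriminants $k_B^2-1$ and $k_A^2-1$, so they are positive. The vertex $z_0$ of $q$ is negative, and that of $\bar q$ is positive.

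Let $W=B\log q+A\log\bar q$. Since $q(\pm1)=e^{\pm A}$ and $\bar q(\pm1)=e^{\mp B}$, we have $W(\pm1)=0$. Also
\[
\pm W'(\pm1)=A+B-Bk_Be^{\mp A}-Ak_Ae^{\pm B}=0,
\]
because $e^{\mp A}\sinh B+e^{\pm B}\sinh A=\sinh 2s$. By Rolle's theorem $W'$ has a third zero in $(-1,1)$. As $q\bar qW'$ is a cubic with positive leading coefficient, the points $\pm1$ are the global minima of $W$. Hence $q^{-B/A}\le\bar q$ on $\mathbb R$.

With $z=y/\cosh s$, define $\psi(y)=t^{-1}\log q(z\vee z_0)$. This function is continuous and nondecreasing. Since $\bar q$ decreases on $(-\infty,0]$,
\[
e^{t\psi(y)}\le q(z),\qquad e^{-(1-t)\psi(y)}\le\bar q(z\vee z_0)\le\bar q(z).
\]
By monotonicity we may translate $Z$ so that $\E Z=\mp\sinh s$. Then $\E Z^2\le\cosh^2s$, and the two expectations are at most $\cosh A-\tanh s\sinh A$ and $\cosh B-\tanh s\sinh B$. Both numbers equal $\rho_t(D)$.\hfill$\Box$

\medskip
We set $\psi_{0,t}=0$, for which both bounds hold with no condition on $Z$.

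\begin{lemma}\label{compat}
For all $\lambda,\lambda'>0$ there is $t\in(0,1)$ such that, for every $v\ge0$,
\[
G_t\big((\lambda+\lambda'-v)_+\big)\ge(1-t)J\big((\lambda-v)_+\big)+tJ\big((\lambda'-v)_+\big).
\]
\end{lemma}
\noindent{\it Proof.} Since $G_t=G_{1-t}$, we may assume $\lambda\ge\lambda'$. We look for $t=(1+\theta)/2$ with $0\le\theta<1$.

\smallskip\noindent{\it Step 1: a lower bound for $G_t$.} Fix $s>0$, put $c=\tanh s$, and define on $[-1,1]$
\[
Q(k)=\log\cosh s+sck+\int_0^{ck}\operatorname{artanh}y\,{\rm d}y,\qquad f(k)=Q(k)-\log\cosh(s(1+k)).
\]
Substitution shows that $f$ and $f'$ vanish at $-1$ and at $0$. Thus $f'$ has a zero $k_0\in(-1,0)$, and $f''$ has a zero in each of $(-1,k_0)$ and $(k_0,0)$. Now $f''(k)$ has the sign of
\[
c^2\cosh^2(s(1+k))+s^2c^2k^2-s^2,
\]
which is strictly convex in $k$. So $f''$ is negative between these two zeros and positive outside. It follows that $f$ increases on $[-1,k_0]$, decreases on $[k_0,0]$ and increases on $[0,1]$. Hence $f\ge0$.

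For $D=2\sinh s$, put
\[
\kappa=\frac{\tanh\theta s}{\tanh s},\qquad p_\pm=s(1\pm\kappa),\qquad b_\pm(D)=\sinh p_\pm .
\]
The identity $\int_0^{\tanh w}\operatorname{artanh}y\,{\rm d}y=w\tanh w-\log\cosh w$ gives $G_t(D)=(1-t)Q(\kappa)+tQ(-\kappa)$. Using $f\ge0$ and the convexity of $\sinh$ on $[0,\infty)$, we get
\begin{equation}\label{split}
G_t(D)\ge(1-t)J(b_+(D))+tJ(b_-(D)),\qquad b_+(D)+b_-(D)\ge D.
\end{equation}

\noindent{\it Step 2: variation of $b_-$ for fixed $\theta$.} If $\theta=0$, then $b_-(D)=D/2$. If $\theta>0$, then
\[
\frac{{\rm d}}{{\rm d}s}\log\kappa=\frac{2\theta}{\sinh2\theta s}-\frac2{\sinh2s}\ge0 .
\]
So ${\rm d}p_-/{\rm d}s\le1$, and since $0\le p_-\le s$, we have $b_-'(D)\le1/2$. Moreover $p_-=s\sinh((1-\theta)s)/(\sinh s\cosh\theta s)$, whence
\[
\frac{{\rm d}}{{\rm d}s}\log p_-\ge\frac2s-\coth s-\tanh s=\frac2s-\frac2{\tanh2s}.
\]
At $s=\operatorname{arsinh}1<0.9$ we have $\tanh2s=2\sqrt2/3>0.9$. By concavity, $\tanh2s\ge s$ up to that point. Thus $b_-$ is nondecreasing on $(0,2]$.

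\smallskip\noindent{\it Step 3: choice of $t$.} Let $D_*=\min\{\lambda+\lambda',\max(2,2\lambda')\}$, so that $D_*\ge2\lambda'$. As $\theta$ goes from $0$ to $1$, $b_-(D_*)$ moves continuously from $D_*/2$ to $0$. Choose $\theta$ with $b_-(D_*)=\lambda'$. If $\lambda'\ge1$ we take $\theta=0$, and otherwise $D_*\le2$. In both cases $b_-$ is nondecreasing on $(0,D_*]$.

Let $D=\lambda+\lambda'-v$. There is nothing to prove if $D\le0$. If $0<D\le D_*$, then
\[
b_+(D)\ge D-\lambda'=\lambda-v,\qquad b_-(D)\ge\lambda'-(D_*-D)\ge\lambda'-v,
\]
and (\ref{split}) gives the claim. If $D>D_*$, then $D_*=\max(2,2\lambda')$. For $y=2\sinh s\ge D_*$ we then have $y-\lambda'\ge y/2\ge1$. Since $J'$ decreases on $[1,\infty)$,
\[
G_t'(y)=\frac{\tanh s-\theta\tanh\theta s}{2\cosh s}\ge(1-t)J'(y/2)\ge(1-t)J'(y-\lambda').
\]
By (\ref{split}), $G_t(D_*)\ge(1-t)J(D_*-\lambda')+tJ(\lambda')$. Integrating from $D_*$ to $D$ gives $G_t(D)\ge(1-t)J(\lambda-v)+tJ(\lambda')$, which suffices.\hfill$\Box$

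\begin{lemma}\label{two}
Let $Z_1,\dots,Z_m$ be independent, with ${\rm Var}\,Z_i\le1$ and $|\E Z_i-\mu|\le\omega+a_i$, where $a_i\ge0$. For $\lambda,\lambda'>0$, $t\in(0,1)$ and $w\in\mathbb R$, put $D_i=(\lambda+\lambda'-2a_i)_+$ and
\[
\widehat\mu=\frac{\lambda-\lambda'}2+\sup\Big\{y:\sum_{i=1}^m\psi_{D_i,t}(Z_i-y)>w\Big\}.
\]
Then
\begin{equation}\label{general}
\begin{split}
P(\widehat\mu>\mu+\omega+\lambda)&\le e^{-tw}\textstyle\prod_i\rho_t(D_i),\\
P(\widehat\mu<\mu-\omega-\lambda')&\le e^{(1-t)w}\textstyle\prod_i\rho_t(D_i).
\end{split}
\end{equation}
Let $U(\lambda)=\sum_iJ((\lambda-2a_i)_+)$. Denote by $\widehat\mu(\lambda,\lambda')$ the estimator obtained with $t$ from Lemma \ref{compat} and $w=U(\lambda)-U(\lambda')$. For it, the two probabilities are at most $e^{-U(\lambda)}$ and $e^{-U(\lambda')}$ respectively.
\end{lemma}
\noindent{\it Proof.} The sum $S(y)$ in the definition is continuous and nonincreasing in $y$. So the supremum exceeds $y$ if and only if $S(y)>w$. At $y=\mu+\omega+(\lambda+\lambda')/2$, we have $\E Z_i-y\le-D_i/2$ whenever $D_i>0$. Markov's inequality for $e^{tS(y)}$ and Lemma \ref{score} give the first bound. For the second, take $y=\mu-\omega-(\lambda+\lambda')/2$ and use $e^{-(1-t)S(y)}$. Finally, Lemma \ref{compat} with $v=2a_i$ gives $\prod_i\rho_t(D_i)\le e^{-(1-t)U(\lambda)-tU(\lambda')}$.\hfill$\Box$

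\medskip
To pass from two levels to many, we use the following fact. For any finite or countable square array $(M_{jk})$ and any index $i$,
\begin{equation}\label{minmax}
\inf_jM_{ji}\ \le\ \inf_j\sup_kM_{jk}\ \le\ \sup_kM_{ik}.
\end{equation}
Thus one row controls the upper deviations of the middle term, and one column controls its lower deviations.

The last lemma contains all our lower bounds. Its proof is the classical argument for the trade-off between two error exponents; see \cite{Hoeff}.

\begin{lemma}\label{lower}
Let $u,u'\in(0,\infty)$, and suppose that along some subsequence
\[
R_n(T,\lambda)\le e^{-v_n(u+o(1))},\qquad R_n(T,\lambda')\le e^{-v_n(u'+o(1))}.
\]
\begin{enumerate}
\item[{\rm(i)}] If $v_n=n$, then $(1-t)u+tu'\le H_t(\lambda+\lambda')$ for some $t\in(0,1)$.
\item[{\rm(ii)}] If $T$ is local, {\rm(C.3)} holds and $v_n=n\phi(h)$, the same is true with $\ell(x)(1-\rho_t(\lambda+\lambda'))$ on the right.
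\end{enumerate}
\end{lemma}
\noindent{\it Proof.} Fix $d>\lambda+\lambda'$. Define $s(z)\ge0$ by $\sinh s(z)=(d/2-L\|z-x\|^\beta)_+$ in case (i), and by $\sinh s(z)=d/2$ in case (ii). Under $P_\pm$, given $X=z$, let $Y$ equal $\cosh s(z)$ with probability $e^{\pm s(z)}/(2\cosh s(z))$, and $-\cosh s(z)$ otherwise. The conditional variance is $1$. The regression functions $\pm\sinh s(z)$ equal $\pm d/2$ at $x$, and they satisfy (C.2) because $\beta\le1$.

Let $\Lambda_n$ be the log-likelihood ratio of $P_+$ to $P_-$ for the data available to $T_n$. It is the sum of $2s(X_i)\operatorname{sign}Y_i$ over all $i$ in case (i), and over the window in case (ii). Accordingly, $\E_-e^{t\Lambda_n}$ equals $e^{-nH_t(d)}$ or $\{1-F_x(h)(1-\rho_t(d))\}^n$. So, for every real $t$,
\[
v_n^{-1}\log\E_-e^{t\Lambda_n}\longrightarrow-\Phi(t),
\]
where $\Phi(t)$ is $H_t(d)$ or $\ell(x)(1-\rho_t(d))$. This function is smooth, and $\Phi(0)=\Phi(1)=0$.

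The event $E=\{T_n>\lambda-d/2\}$ satisfies $P_-(E)\le R_n(T,\lambda)$ and $P_+(E^c)\le R_n(T,\lambda')$. Fix $t\in[0,1]$, and consider the law with density $e^{t\Lambda_n}/\E_-e^{t\Lambda_n}$ with respect to $P_-$. Under it, Chernoff's bound shows that $\Lambda_n/v_n\to-\Phi'(t)$ in probability. Split a set of probability $1-o(1)$ on which $\Lambda_n/v_n=-\Phi'(t)+o(1)$ into its parts in $E$ and $E^c$. This gives
\[
1-o(1)\le e^{v_n(\Phi(t)-t\Phi'(t)+o(1))}P_-(E)+e^{v_n(\Phi(t)+(1-t)\Phi'(t)+o(1))}P_+(E^c).
\]
Hence $[0,1]$ is covered by the two closed sets
\[
\{t:\Phi(t)-t\Phi'(t)\ge u\},\qquad\{t:\Phi(t)+(1-t)\Phi'(t)\ge u'\}.
\]
The first misses $0$ and the second misses $1$, so by connectedness they meet in $[0,1]$. At a common point, $\Phi(t)\ge(1-t)u+tu'$. Let $d\downarrow\lambda+\lambda'$ and take a limit point of the corresponding $t$. The inequality persists by continuity. The limit point is neither $0$ nor $1$, since $u,u'>0$.\hfill$\Box$

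\subsection{Proof of Proposition \ref{prop}}
Apply Lemma \ref{two} with $a_i=0$. Then $U=mJ$, whose inverse is $g(u)=\sqrt{e^{2u/m}-1}$. For integers $j,k\ge1$ put
\[
M_{jk}=\widehat\mu\big(g(j\vee\sqrt k),\,g(k\vee\sqrt j)\big)+g(\sqrt j)-g(\sqrt k),
\]
and let $M_m=\inf_j\sup_kM_{jk}$. As $g(j\vee\sqrt k)\le g(j)+g(\sqrt k)$, and symmetrically, the lemma gives
\begin{align*}
P\big(M_{jk}>\mu+\omega+g(j)+g(\sqrt j)\big)&\le e^{-(j\vee\sqrt k)},\\
P\big(M_{jk}<\mu-\omega-g(k)-g(\sqrt k)\big)&\le e^{-(k\vee\sqrt j)}.
\end{align*}
Moreover,
\[
\sum_{k\ge1}e^{-(j\vee\sqrt k)}\le j^2e^{-j}+\int_{j^2}^\infty e^{-\sqrt y}\,{\rm d}y=(j^2+2j+2)e^{-j}\le5j^2e^{-j}.
\]
By (\ref{minmax}), $|M_m-\mu|$ exceeds $\omega+g(j)+g(\sqrt j)$ with probability at most $10j^2e^{-j}$. Finally $g^2$ is convex and vanishes at $0$, so $g(\sqrt j)\le j^{-1/4}g(j)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
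(a) If the bound fails, there is $u>\ell(x)\gamma(\lambda)$ with $R_n(T,\lambda)\le e^{-n\phi(h)u}$ along a subsequence. Lemma \ref{lower}(ii), with $\lambda'=\lambda$ and $u'=u$, gives
\[
u\le\ell(x)(1-\rho_t(2\lambda))\le\ell(x)(1-\rho_{1/2}(2\lambda))=\ell(x)\gamma(\lambda),
\]
a contradiction. The models used in that lemma have constant $r$ and two-valued errors independent of $X$.

\smallskip\noindent(b) Let $N$ be the number of $X_i$ in the window. Let $T_n$ be $M_N$ applied to the corresponding responses, with $M_0=0$. Fix $0<b_0<b_1<b_2<\lambda$. For large $m$, the integer $j=\lfloor mJ(b_1)\rfloor$ satisfies $(1+j^{-1/4})g(j)\le b_2$ and $10j^2e^{-j}\le e^{-mJ(b_0)}$. So Proposition \ref{prop} gives
\[
P(|M_m-\mu|>\omega+b_2)\le Ce^{-mJ(b_0)}\qquad\text{for all }m\ge0,
\]
where $C$ depends only on $b_0,b_1,b_2$. Apply this conditionally on the covariates, with $\mu=r(x)$ and $\omega=Lh^\beta$. As $N$ is binomial and $e^{-J}=1-\gamma$,
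\begin{equation}\label{window}
R_n(T,b_2+Lh^\beta)\le C\{1-F_x(h)\gamma(b_0)\}^n\le Ce^{-nF_x(h)\gamma(b_0)}.
\end{equation}
Eventually $b_2+Lh^\beta\le\lambda$. Let $n\to\infty$, then $b_0\uparrow\lambda$, and combine with (a).

\smallskip\noindent(c) Enumerate the positive rationals as $\sigma_1,\sigma_2,\dots$, and put $c=\sqrt{1+b^2}$ and $y_j=\sigma_jc^2/b$. For a pair $(j,k)$, let $\eta^2=\sigma_j\sigma_kc^2/b^2$ and
\[
q(y)=\frac{b^2\{(y+y_j)^2+\eta^2\}}{c^3\sigma_j(\sigma_j+\sigma_k)},\qquad
\bar q(y)=\frac{b^2\{\eta^2+(y_k-y)^2\}}{c^3\sigma_k(\sigma_j+\sigma_k)}.
\]
By the Cauchy-Schwarz inequality the product of the braces is at least $\eta^2(y_j+y_k)^2$, which means that $q\bar q\ge1$. If $\E Z=-b\sigma_j$ and ${\rm Var}\,Z\le\sigma_j^2$, then $\E(Z+y_j)^2\le\sigma_j^2c^2/b^2$, so $\E q(Z)\le1/c$. Likewise $\E\bar q(Z)\le1/c$ if $\E Z=b\sigma_k$ and ${\rm Var}\,Z\le\sigma_k^2$.

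The nondecreasing function $\psi(y)=\log q(y\vee(-y_j))$ satisfies $e^\psi\le q$ and $e^{-\psi}\le\bar q$. For independent $Z_1,\dots,Z_m$ with means within $\omega$ of $\mu$, let $M'_{jk}=\sup\{y:\sum_i\psi(Z_i-y)>0\}$. The argument of Lemma \ref{two} gives
\[
P(M'_{jk}>\mu+\omega+b\sigma_j)\le c^{-m},\qquad P(M'_{jk}<\mu-\omega-b\sigma_k)\le c^{-m}.
\]
The first bound needs only that the variances be at most $\sigma_j^2$, and the second only that they be at most $\sigma_k^2$.

Let $M'_m=\min_{j\le m}\max_{k\le m}M'_{jk}$, which does not involve $\sigma$. Given $\sigma$ and $\lambda>b\sigma$, choose $i$ with $\sigma\le\sigma_i<\lambda/b$. By (\ref{minmax}),
\[
P(|M'_m-\mu|>\omega+b\sigma_i)\le2me^{-mJ(b)}\qquad\text{for }m\ge i.
\]
For each $b_0\in(0,b)$, this probability is therefore at most a constant times $e^{-mJ(b_0)}$ for all $m$. We conclude as in (b).\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
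We apply Lemma \ref{two} conditionally on the covariates, with $m=n$, $Z_i=Y_i$, $\mu=r(x)$, $\omega=0$ and $a_i=L\|X_i-x\|^\beta$. By independence,
\begin{equation}\label{integ}
\E\prod_i\rho_t(D_i)=e^{-nH_t(\lambda+\lambda')},\qquad\E e^{-U(\lambda)}=e^{-n\cE_x(\lambda,2L)}.
\end{equation}

\noindent(a) The upper bound is (\ref{general}) with $\lambda'=\lambda$, $t=1/2$ and $w=0$. Conversely, suppose that $\inf_TR_n(T,\lambda)<e^{-nu}$ along a subsequence, for some $u>0$. Choose estimators that achieve this inequality. Lemma \ref{lower}(i) gives $u\le H_t(2\lambda)\le\cE_x(\lambda,L)$.

\smallskip\noindent(b) Enumerate the positive rationals as $\lambda_1,\lambda_2,\dots$, and put
\[
T_n=\min_{j\le n}\max_{k\le n}\widehat\mu(\lambda_j,\lambda_k).
\]
By Lemma \ref{two}, (\ref{minmax}) and (\ref{integ}),
\begin{equation}\label{all}
R_n(T,\lambda_i)\le2ne^{-n\cE_x(\lambda_i,2L)}\qquad\text{for }n\ge i.
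\end{equation}
Since $0\le J'\le1/2$, the function $\cE_x$ is $1/2$-Lipschitz in the level. As $e_T$ is nondecreasing, the claim extends from rational levels to all levels.

\smallskip\noindent(c) This is a form of the bound of \cite{Bah}. For $D=2\sinh s$ and $0<t<1$,
\[
G_t(D)=\int_{|2t-1|s}^s\tanh y\,{\rm d}y\le2t(1-t)s^2\le\tfrac12t(1-t)D^2 .
\]
By Jensen's inequality, $H_t(d)\le\frac12t(1-t)\E(d-2L\|X-x\|^\beta)_+^2$. Apply Lemma \ref{lower}(i) with any finite positive $u\le e_T(\lambda)$ and $u'\le e_T(\lambda')$, and divide by $1-t$. We obtain
\[
e_T(\lambda)\le\tfrac12\E(\lambda+\lambda'-2L\|X-x\|^\beta)_+^2 .
\]
Let $\lambda'\downarrow0$, and use (\ref{sandwich}) with $2L$ in place of $L$.

\smallskip\noindent(d) Necessity is Lemma \ref{lower}(i). For sufficiency we may assume $I\not\equiv0$. Let $(\lambda_j)$ be a dense sequence in $\{I>0\}$ containing every discontinuity of $I$ in that set. Let $M_{jk}$ be the estimator of Lemma \ref{two} at the levels $\lambda_j,\lambda_k$, with the $t$ given by the hypothesis and $w=n(I(\lambda_j)-I(\lambda_k))$. By (\ref{general}) and (\ref{integ}),
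\[
P(M_{jk}>r(x)+\lambda_j)\le e^{-nI(\lambda_j)},\qquad P(M_{jk}<r(x)-\lambda_k)\le e^{-nI(\lambda_k)}.
\]
As in (b), $T_n=\min_{j\le n}\max_{k\le n}M_{jk}$ satisfies $e_T(\lambda_i)\ge I(\lambda_i)$ for every $i$. If $I(\lambda)>0$, then $I(\lambda)=\sup\{I(\lambda_i):\lambda_i\le\lambda\}\le e_T(\lambda)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
The uniform error dominates the error at each point. So the lower bounds follow from Theorems \ref{th1}(a) and \ref{th2}(a).

\smallskip\noindent(a) Take a $\xi_n$-net of $\cC$ with $\tau(\xi_n)$ points, and assign each $x\in\cC$ to a net point $z$ within distance $\xi_n$. Estimate $r(x)$ by the estimator of Theorem \ref{th1}(b) at $z$, with radius $h-\xi_n$. This estimator is local, since $B(z,h-\xi_n)\subset B(x,h)$. Also $|r(x)-r(z)|\le Lh^\beta$. By (\ref{window}), for $0<b_0<\lambda$ and large $n$,
\[
R_n^\cC(T,\lambda)\le C\,\tau(\xi_n)\exp\Big\{-n\gamma(b_0)\inf_{z\in\cC}F_z(h-\xi_n)\Big\}.
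\]
Use (C.4), and let $b_0\uparrow\lambda$.

\smallskip\noindent(b) By compactness we can choose $\xi_n\to0$ with $\tau(\xi_n)\le n$. Extend estimators from a $\xi_n$-net to $\cC$ as above, which adds at most $L\xi_n^\beta$ to the error. At each net point, use the estimator of Theorem \ref{th2}(a) at the level $\lambda-L\xi_n^\beta$. The Lipschitz bound on $\cE_z$ is uniform in $z$, so for large $n$,
\[
R_n^\cC(T,\lambda)\le2n\exp\Big\{-n\Big(\inf_{z\in\cC}\cE_z(\lambda,L)-\tfrac12L\xi_n^\beta\Big)\Big\}.
\]
This proves the limit. Using instead the estimator of Theorem \ref{th2}(b), we get from (\ref{all}), for every rational $\lambda_i<\lambda$ and large $n$,
\[
R_n^\cC(T,\lambda)\le2n^2\exp\Big\{-n\inf_{z\in\cC}\cE_z(\lambda_i,2L)\Big\}.
\]
Letting $n\to\infty$ and then $\lambda_i\uparrow\lambda$ finishes the proof.\hfill$\Box$

\end{document}
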